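# Convergence and divergence of expected improvement with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement minimizes an expensive function using a Gaussian-process prior, whose scale is usually fitted by maximum likelihood. Bull (2011) showed that, for kernels of finite smoothness, this procedure can miss the minimum of a function in the prior's own reproducing-kernel Hilbert space (RKHS). His theorem excludes the Gaussian kernel, whose RKHS consists of analytic functions. We determine how far it extends to that kernel.

On a box in $\mathbb R^d$, convergence on the whole RKHS is guaranteed if and only if $d\le2$. More generally, if the variance estimate decays like $n^{-\gamma}$, convergence holds on every domain when $\gamma(d-1)<1$, and can fail on a box when $\gamma(d-1)>1$. The failure persists however fine the initial design.

For maximum likelihood the plane is critical, and there the answer depends on the boundary of the domain. The procedure converges on polygons, discs, and all domains with algebraic boundary. On a triangle searched in logarithmic coordinates, it can fail with probability arbitrarily close to one.

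## 1 Introduction

Let $f$ be an unknown function on a compact set $X\subset\mathbb R^d$, which we can evaluate exactly, but only at great cost. We choose design points $x_1,x_2,\dots$ in turn, observe $z_n=f(x_n)$, and hope that the best value so far, $z_n^*=\min_{i\le n}z_i$, tends to $\min f$. The algorithm of Jones, Schonlau and Welch (1998) fits a Gaussian process to the data by maximum likelihood, and observes wherever the expected improvement over $z_n^*$ is largest.

When the prior is fixed, this method is well understood. Vazquez and Bect (2010) prove convergence on the RKHS of a finitely smooth prior, and Bull (2011) gives rates. Vazquez and Petit (2026) show that for Matérn priors of smoothness $\nu$, it attains the minimax rate $n^{-\nu/d}$.

Estimating the prior can destroy convergence. Locatelli (1997) found this for Brownian motion, Bull (2011, Theorem 3) for stationary kernels with $\nu<\infty$, and Chen, Mak and Wu (2024) for a Student-$t$ variant, again with $\nu<\infty$. Bull's proof finds an open set which the algorithm never visits, and adds to $f$ a well supported in that set. For the Gaussian kernel, Yarotsky (2013) likewise modifies a function on an unvisited interval, obtaining a smooth counterexample for a fixed prior. That function is not analytic, so lies outside the RKHS.

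Within the Gaussian RKHS, these arguments are unavailable. No function has compact support, and observations in any small ball determine $f$ everywhere (see Karvonen and Oates, 2026, for a discussion). Indeed, we will see that the algorithm can fail only if all of its design points lie *exactly* on an analytic hypersurface. It is therefore natural to suspect that Bull's condition $\nu<\infty$ is necessary.

We show that the answer depends on the geometry of $X$, because the boundary of $X$ can supply the hypersurface. If $f$ is constant on a face of the domain, the algorithm may remain on that face forever. This happens when the face is hard enough to learn: a square face is, while a straight edge is not. Maximum likelihood thus succeeds on intervals and rectangles, and can fail on boxes of dimension three or more. We also find a curved edge which is just hard enough, giving a convex planar domain on which Bull's negative result holds for the Gaussian kernel.

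We write $x^{(i)}$ for the coordinates of $x$, and $\partial_i$ for the partial derivatives. A set is *thin* if some non-zero entire function on $\mathbb C^d$ vanishes on it. The letters $c,C$ denote positive constants, which may change from line to line, and $O,o,\Omega,\Theta$ have their usual meanings.

Section 2 describes the strategies, Section 3 states our results, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Expected Improvement

Throughout, $X$ is compact with non-empty interior. We work in the setting of Bull (2011, §2).

### 2.1 Gaussian Process Models

Given length-scales $\theta\in(0,\infty)^d$, the Gaussian kernel is
$$K_\theta(x)=\exp\Big(-\tfrac12\sum_{i=1}^d (x^{(i)}/\theta_i)^2\Big).$$
We model $f$ as a Gaussian process with covariance $\sigma^2K_\theta(x-x')$ and constant mean, placing a flat prior on the mean. After $n$ observations, $f(x)$ has posterior $N(\hat f_n(x;\theta),\sigma^2s_n^2(x;\theta))$. The maximum likelihood estimate of $\sigma^2$ is $\hat R_n^2(\theta)/n$, where $\hat R_n^2$ is the generalized residual sum of squares. Formulas for these quantities are given in (4) and (5) below.

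### 2.2 Expected Improvement Strategies

The expected improvement at $x$ is
$$EI_n(x)=\rho\big(z_n^*-\hat f_n(x;\theta),\,\sigma s_n(x;\theta)\big),\qquad \rho(y,s)=\mathbb E(y+sZ)^+,\tag{1}$$
for $Z$ standard normal.

**Definition 1.** Fix bounds $0<\theta^L\le\theta^U$, an exponent $\gamma>0$, and positive constants $c_n=\Theta(n^{-\gamma})$. An $EI(\hat\pi)$ strategy chooses:

1. initial points $x_1,\dots,x_k$ independently of $f$; and
2. each later point $x_{n+1}$ to maximize (1) over $X$, using an estimate $\theta^L\le\hat\theta_n\le\theta^U$, and $\hat\sigma_n^2=c_n\hat R_n^2(\hat\theta_n)$.

The estimates $\hat\theta_n$, and the breaking of ties, may depend in any measurable way on the data and on independent randomness.

Maximum likelihood has $\gamma=1$. While all observations are equal, (1) vanishes identically. To exclude this trivial cause of failure, we require that almost surely either two observations differ, or the design is dense in $X$. It suffices to sample uniformly at random until two observations differ.

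## 3 Convergence and Divergence

### 3.1 Reproducing-Kernel Hilbert Spaces

Let $\mathcal H_\theta$ be the RKHS of $K_\theta$, with norm $\|\cdot\|_\theta$, and set $k_x=K_\theta(\cdot-x)$. The space is translation invariant, and has the orthonormal basis
$$\phi_\alpha(x)=K_\theta(x)\prod_{i=1}^d\frac{(x^{(i)}/\theta_i)^{\alpha_i}}{\sqrt{\alpha_i!}},\qquad\alpha\in\mathbb N_0^d\tag{2}$$
(Steinwart, Hush and Scovel, 2006). Its members thus extend to entire functions, and are determined by their values on $X$. On compact subsets of $\mathbb C^d$, each derivative of $g\in\mathcal H_\theta$ is bounded by $C\|g\|_\theta$, uniformly over $\theta^L\le\theta\le\theta^U$. By weak compactness and Montel's theorem, the unit ball is compact under locally uniform convergence of all derivatives.

With $\kappa^2=\prod_i\theta^U_i/\theta^L_i$, Lemma 4 of Bull (2011) gives
$$\|g\|_{\theta'}\le\kappa\|g\|_\theta,\qquad\theta^L\le\theta'\le\theta\le\theta^U.\tag{3}$$
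A function in $\mathcal H_{\theta^U}$ therefore belongs to the RKHS of every prior the strategy may use.

Let $\mathcal V_n$ be the subspace of functions in $\mathcal H_\theta$ which are constant on $\{x_1,\dots,x_n\}$, and $Q_n$ the orthogonal projection onto it. The posterior mean is the minimum-norm interpolant up to a constant, and $s_n$ is its worst-case error (Bull, 2011, Lemma 6). Equivalently, for $f\in\mathcal H_\theta$,
$$f(x)-\hat f_n(x;\theta)=Q_nf(x)-Q_nf(x_1),\qquad\hat R_n(\theta)=\|f-Q_nf\|_\theta,\tag{4}$$
$$s_n(x;\theta)=\|Q_n(k_x-k_{x_1})\|_\theta=\sup\{g(x)-g(x_1):g\in\mathcal V_n,\ \|g\|_\theta\le1\}.\tag{5}$$

### 3.2 The Critical Rate of Decay

For finitely smooth kernels, Bull's theorem gives counterexamples for every $\gamma>0$. The Gaussian kernel tolerates polynomial decay of the variance, up to a rate depending on the dimension.

**Theorem 1.** *Suppose $\gamma(d-1)<1$. For any $X$, any $EI(\hat\pi)$ strategy, and any $f\in\mathcal H_{\theta^U}$, almost surely $z_n^*\to\min f$.*

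This exponent cannot be improved. Let $h_k=\sup_{x\in X}\min_{i\le k}\|x-x_i\|$ be the mesh norm of the initial design, and $\mathbb P_f$ the law of the strategy applied to $f$.

**Theorem 2.** *Let $X=[0,1]^d$, and suppose $\gamma(d-1)>1$.*

1. *There is an $h_0>0$, depending only on $d,\theta^L,\theta^U$, with the following property. For any $EI(\hat\pi)$ strategy and $\varepsilon>0$, there exist $f\in\mathcal H_{\theta^U}$ and $\delta>0$ such that*
$$\mathbb P_f\Big(\inf_nz_n^*-\min f\ge\delta\Big)\ge\mathbb P(h_k\le h_0)-\varepsilon.$$
2. *If the strategy is deterministic and $\theta^L=\theta^U$, then whatever the initial design, $\inf_nz_n^*>\min f$ for some $f$ which lies in $\mathcal H_{\theta^U}$ up to an additive constant.*

By rescaling, the same holds on any box. A large space-filling initial design, the usual safeguard against poor parameter estimates, thus gives no protection.

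The threshold has a simple explanation. If the algorithm has missed the minimum, the expected improvement there is at least $\exp(-Cn^\gamma)$. On a hypersurface, $n$ observations reduce the posterior uncertainty to roughly $\exp(-n^{1/(d-1)})$. When the second quantity is the larger, a face on which $f$ is constant can always remain the more attractive place to observe.

Turning this into a counterexample requires two further steps. We show that the maximizers of (1) eventually lie exactly on the face. We must then hide a well in $f$, although an analytic well changes every observation made off the face. We do so by masking its tails with a small random analytic function.

### 3.3 Maximum Likelihood in the Plane

For maximum likelihood, these results leave the case $d=2$, where the two exponents agree. On familiar domains, the algorithm converges.

**Theorem 3.** *Let $d=2$, $\gamma=1$, and suppose a non-zero polynomial vanishes on the boundary of $X$. For any $EI(\hat\pi)$ strategy, and any $f\in\mathcal H_{\theta^U}$, almost surely $z_n^*\to\min f$.*

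**Corollary 1.** *On a box in $\mathbb R^d$, with the variance estimated by maximum likelihood, all $EI(\hat\pi)$ strategies converge on all of $\mathcal H_{\theta^U}$ if and only if $d\le2$.*

The condition on the boundary cannot be dropped. Consider two inputs $a,b\ge1$, subject to a budget $a+b\le4$. Theorem 3 applies to this triangle. If we instead model the inputs on a logarithmic scale, the domain becomes the convex set
$$X_{\log}=\{x\in[0,\infty)^2:e^{x^{(1)}}+e^{x^{(2)}}\le4\}.$$

**Theorem 4.** *Let $X=X_{\log}$ and $\gamma=1$. For any $EI(\hat\pi)$ strategy and $\varepsilon>0$, there exist $f\in\mathcal H_{\theta^U}$ and $\delta>0$ such that*
$$\mathbb P_f\Big(\inf_nz_n^*-\min f\ge\delta\Big)\ge1-\varepsilon.$$

On an algebraic curve, the posterior uncertainty decays like $\exp(-cn\log n)$, and the logarithm lets the algorithm escape. On the curved edge of $X_{\log}$, there is no such logarithm. This follows from an inequality which may be of independent interest.

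**Lemma 1.** *There is an absolute constant $C$ such that, for all $D\in\mathbb N$, and coefficients with $\sum|c_{jl}|^2=1$,*
$$\max_{1/4\le u\le3/4}\Big|\sum_{0\le j,l<D}c_{jl}\,u^{j/D}(1-u)^{l/D}\Big|\ge e^{-CD^2}.$$

For comparison, the analogous inequality for polynomials of degree $D$ on the graph of the exponential function has exponent of order $D^2\log D$ (Coman and Poletsky, 2003). Our choice of curve was suggested by a theorem of Lyons and McKean (1984). The complex curve $e^\xi+e^\zeta=1$ is the homology cover of the thrice-punctured sphere, on which they showed Brownian motion is transient. We prove directly the finite form of this fact that we need.

## 4 Conclusions

Bull's negative result extends to the Gaussian kernel on boxes of dimension at least three, and on some convex planar domains, but not on intervals, polygons or discs. Analyticity of $f$ alone thus does not make maximum likelihood safe. It does allow a milder remedy than for finitely smooth kernels: the variance estimate may decay at any rate $n^{-\gamma}$ with $\gamma(d-1)<1$.

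Two cases remain open. We have not treated the critical exponent $\gamma=1/(d-1)$ when $d\ge3$. Nor do we know whether the term $\mathbb P(h_k\le h_0)$ in Theorem 2 can be replaced by one, as it is in Theorem 4.

Like Bull's, our results concern the idealized algorithm, with exact arithmetic and exact maximization of (1). Our counterexamples also require $f$ to be constant on a face. This is a special property, but it arises whenever an extreme setting of one input makes the others irrelevant.

## Appendix A: Proofs

### A.1 Reproducing-Kernel Hilbert Spaces

We begin by counting the design points which are poorly predicted two steps in advance. For any sequence $x_n\in X$, and set $A$, define
$$r_n=s_{n-2}(x_n;\theta^L),\qquad N_A(L)=\#\{n\ge3:x_n\in A,\ r_n\ge e^{-L}\}.$$
The determinant argument below comes from the theory of greedy approximation (DeVore, Petrova and Wojtaszczyk, 2013; Wenzel, Santin and Haasdonk, 2023). Vazquez and Petit (2026) apply bounds of this type to expected improvement.

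**Lemma 2.** *We have $r_n\to0$. As $L\to\infty$:*

1. *if $A$ is thin, $N_A(L)=O(L^{d-1})$; and*
2. *if $d=2$, and a non-zero polynomial vanishes on $A$, then $N_A(L)=o(L)$.*

*Proof.* Suppose the unit ball of $\mathcal H_{\theta^L}$ is approximated to within $\epsilon>0$, uniformly on $A\cap X$, by an $m$-dimensional space containing the constants. We claim that fewer than $4m$ indices have $x_n\in A$ and $r_n^2\ge4m\epsilon$.

Otherwise, choose $2m$ such indices $n_j$ of the same parity, and consider the map $g\mapsto(g(x_{n_j})-g(x_1))_{j\le2m}$. By (5), each vector $k_{x_{n_j}}-k_{x_1}$ is at distance at least $r_{n_j}$ from the span of its predecessors. The product of the singular values of the map is thus at least $(4m\epsilon)^m$. However, all of them are at most $2\sqrt m$, and by the approximation property, the smallest $m$ are at most $\sqrt{2m}\,\epsilon$. Their product is at most $(2\sqrt2\,m\epsilon)^m$, a contradiction.

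Truncating the basis (2) at degree $j$ gives $m=O(j^d)$, and $\epsilon\le(\sum_{i>j}C^i/i!)^{1/2}=O(e^{-cj\log j})$. Hence $r_n\to0$. On a plane algebraic curve, the polynomials of degree at most $j$ span a space of dimension $O(j)$, which proves part 2.

For part 1, let $H\ne0$ be entire and vanish on $A$. By compactness, we may work near a single zero of $H$. Choose affine coordinates $(\xi_1,\dots,\xi_d)$ centred there, in which $H(0,\dots,0,\xi_d)$ vanishes to finite order $l$. The Weierstrass division theorem (Hörmander, 1990, Theorem 6.1.1) provides a polydisc on which every bounded holomorphic $g$ can be written
$$g=g_1H+g_2,\qquad\sup|g_2|\le C\sup|g|,$$
with $g_1,g_2$ holomorphic, and $g_2$ a polynomial in $\xi_d$ of degree less than $l$.

On $A$ we have $g=g_2$. On the polydisc of half the size, the Taylor polynomial of $g_2$ of total degree $j$ has error at most $Ce^{-cj}\sup|g|$. Its real part lies in a fixed space of dimension $O(j^{d-1})$. Taking $j$ a large multiple of $L$ proves part 1. ∎

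### A.2 The Critical Rate of Decay

A *run* on $f\in\mathcal H_{\theta^U}$ is a realization of an $EI(\hat\pi)$ strategy in which two observations differ. If $f$ is not constant, the strategy almost surely produces a run. Within a run, constants $c,C$ may depend on that run, and we write
$$s_n(x)=s_n(x;\hat\theta_n),\quad y_n(x)=z_n^*-\hat f_n(x;\hat\theta_n),\quad\sigma_n=\hat\sigma_n,\quad M_n=EI_n(x_{n+1}),\quad z_\infty^*=\lim z_n^*.$$

Fix $S\ge\kappa\|f\|_{\theta^U}$. By (3)–(5), we have $|z_i-z_j|/\sqrt2\le\hat R_n(\hat\theta_n)\le S$ for $i,j\le n$, so $\sigma_n^2=\Theta(n^{-\gamma})$. Also $s_n\le\sqrt2$, and
$$|y_n(x)-(z_n^*-f(x))|\le Ss_n(x),\qquad\kappa^{-1}s_n(x;\theta^U)\le s_n(x)\le\kappa s_n(x;\theta^L).\tag{6}$$

The function $\rho$ is non-decreasing in each argument, and $y\le\rho(y,s)\le y^++s$. As in Bull (2011, Lemma 8), it follows that
$$z_n^*-f(x)-Ss_n(x)\le EI_n(x)\le(z_n^*-f(x))^++Cs_n(x).\tag{7}$$
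Let $\Phi,\varphi$ be the standard normal distribution function and density. For $v\ge0$, we have $\rho(-vs,s)=s\int_0^\infty t\varphi(t+v)\,dt$, so
$$\tfrac16se^{-v^2}\le\rho(-vs,s)\le se^{-v^2/2}.\tag{8}$$

We first relate the expected improvement to the counts in Lemma 2.

**Lemma 3.** *In any run, $M_n\to0$. If $M_n\ge\exp(-Cn^\beta)$ for some $\beta>0$ and all large $n$, then $N_X(L)=\Omega(L^{1/\beta})$.*

*Proof.* Apply (6) and (7) to the inequality $EI_{n-1}(x_{n+1})\le EI_{n-1}(x_n)$. We obtain
$$z_{n-1}^*-z_{n+1}-Cr_{n+1}\le z_{n-1}^*-z_n^*+Cr_n.$$
Thus $z_n^*-z_{n+1}\le C(r_n+r_{n+1})$. As $s_n(x_{n+1})\le\kappa r_{n+1}$, (7) gives $M_n\le C(r_n+r_{n+1})\to0$. Under the lower bound on $M_n$, one of $r_n,r_{n+1}$ is then at least $e^{-L}$ whenever $C\le n\le cL^{1/\beta}$. ∎

Next we consider runs in which some good point remains uncertain. Say a run satisfies $(*)$, with constant $a>0$, if
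$$\text{for all large }n,\text{ some }x\in X\text{ has }f(x)\le z_n^*\text{ and }s_n(x)\ge e^{-a/c_n}.\tag{$*$}$$

**Lemma 4.** *Suppose a run satisfies $(*)$, and set $U=2S\sqrt{1+a}$. For large $n$, the point $x_{n+1}$ has not been observed before, $s_n(x_{n+1})>0$, and*
$$M_n\ge\exp(-Cn^\gamma),\qquad y_n(x_{n+1})\ge-Us_n(x_{n+1}),\qquad z_{n+1}-z_n^*\le Cr_{n+1}.$$
*In particular, $z_n\to z_\infty^*$.*

*Proof.* At the point given by $(*)$, we have $y_n\ge-Ss_n$. Since $1/c_n\le S^2/\sigma_n^2$, (8) gives
$$M_n\ge\tfrac16\sigma_n\exp\big(-(1+a)S^2/\sigma_n^2\big),$$
proving the first inequality. If the second failed, (8) would give $M_n\le\sqrt2\,\sigma_n\exp(-2(1+a)S^2/\sigma_n^2)$, which is impossible for large $n$. The third follows from the second and (6).

Finally, $EI_n$ vanishes at previous design points, and by linear independence of the $k_x$, $s_n$ vanishes nowhere else. ∎

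**Lemma 5.** *If a run has $z_\infty^*>\min f$, then it satisfies $(*)$, and its design is thin.*

*Proof.* Let $x^*$ minimize $f$. As $M_n\to0$, (7) gives $s_n(x^*)\ge c$ for large $n$, which implies $(*)$. By (5) and (6), there are $g_n$ in the unit ball of $\mathcal H_{\theta^L}$, constant on $\{x_1,\dots,x_n\}$, with $g_n(x^*)-g_n(x_1)\ge c$. If $g$ is a subsequential limit, then $g-g(x_1)$ is entire, non-zero, and vanishes on the design. ∎

*Proof of Theorem 1.* We may assume $f$ is not constant. If a run fails to converge, Lemmas 3–5 give $N_X(L)=\Omega(L^{1/\gamma})$. Its design is thin, so by Lemma 2, $N_X(L)=O(L^{d-1})$. This contradicts $1/\gamma>d-1$. ∎

### A.3 Counterexamples

We treat the settings of Theorems 2 and 4 together. Set
$$\ell(x)=1-x^{(d)}\ \text{ on the cube},\qquad\ell(x)=4-e^{x^{(1)}}-e^{x^{(2)}}\ \text{ on }X_{\log},$$
and let $F=\{x\in X:\ell(x)=0\}$. From any point of $X$, we may increase the last coordinate until we reach $F$, without leaving $X$.

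Let $G=K_{\theta^U}$ and $f_0=G\ell$. Multiplying $G$ by the exponential of a linear function gives a multiple of a translate of $G$. Hence, by (2), the product of $f_0$ with any polynomial lies in $\mathcal H_{\theta^U}$. On $X$ we have $\ell\ge0$, $\partial_d\ell\le-1$ and $\partial_dG\le0$, so $\partial_df_0\le-2b$, where $b=\frac12\min_XG$.

Fix $0<\eta\le1$ so small that $\|f-f_0\|_{\theta^U}\le\eta$ implies $\partial_df\le-b$ on $X$. Call $f$ *admissible* if it satisfies this norm bound and vanishes on $F$. Admissible functions are non-negative on $X$, and for all of them we may take $S=\kappa(\|f_0\|_{\theta^U}+1)$.

We first show that the face $F$ is hard to learn.

**Lemma 6.** *Every run on an admissible $f$ satisfies $(*)$, with a constant $a$ not depending on $f$ or the run. On the cube, we may take $a=1$.*

*Proof.* On $F$ we have $f=0\le z_n^*$. By (6), it suffices to bound $\max_Fs_n(\cdot;\theta^U)$ from below.

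On the cube, let $D=\lfloor n^{1/(d-1)}\rfloor+1$. As $D^{d-1}>n$, there is a polynomial $P$ in the first $d-1$ coordinates, of degree less than $D$ in each, which vanishes at $x_1,\dots,x_n$ and has $\max_F|P|=1$. By the Bernstein–Walsh inequality in each variable, and Cauchy's estimates, its coefficients are at most $C^D$. Thus $\|GP\|_{\theta^U}\le D^{CD}$ by (2), and (5) gives
$$\max_Fs_n(\cdot;\theta^U)\ge\exp(-Cn^{1/(d-1)}\log n)=\exp(-o(1/c_n)).$$

On $X_{\log}$, let $D=\lfloor\sqrt n\rfloor+1$. Choose real $c_{jl}$, with $\sum c_{jl}^2=1$, so that
$$g(x)=G(x)\sum_{0\le j,l<D}c_{jl}\,\big(e^{x^{(1)}}/4\big)^{j/D}\big(e^{x^{(2)}}/4\big)^{l/D}$$
vanishes at $x_1,\dots,x_n$. Each term is $c_{jl}$ times a bounded multiple of a translate of $G$, so $\|g\|_{\theta^U}\le CD$. By Lemma 1, which is proved independently in A.4, $\max_F|g|\ge e^{-CD^2}$. Hence $\max_Fs_n(\cdot;\theta^U)\ge e^{-Cn}$, as required when $\gamma=1$. ∎

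Next we show that the algorithm can leave $F$ infinitely often only if it never learns the slope of $f$.

**Lemma 7.** *There is a $\Delta>0$ with the following property. Suppose a run on an admissible $f$ has $x_n\notin F$ infinitely often. Then these points have a subsequential limit $p$, and there is a $g$ in the unit ball of $\mathcal H_{\theta^L}$, constant on the whole design, with $|\partial_dg(p)|\ge\Delta$. On the cube, $\Delta$ depends only on $d,\theta^L,\theta^U$.*

*Proof.* Let $n$ be large, so that Lemma 4 applies and $\sigma_n\le1$. Suppose $x=x_{n+1}\notin F$. Working in $\mathcal H_{\hat\theta_n}$, set
$$\Delta_n=\|Q_n\,\partial k_x/\partial x^{(d)}\|=\sup\{|\partial_dg(x)|:g\in\mathcal V_n,\ \|g\|\le1\}.$$
By (4) and (5), $\partial_dy_n(x)\ge b-S\Delta_n$ and $|\partial_ds_n(x)|\le\Delta_n$.

Let $v=y_n(x)/(\sigma_ns_n(x))$, so $v\ge-U/\sigma_n$. We use the standard Mills-ratio bound $\varphi(v)/\Phi(v)\le1+\max(-v,0)$. Since $x$ maximizes $EI_n$, and its last coordinate can be increased,
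$$0\ge\partial_dEI_n(x)=\Phi(v)\,\partial_dy_n(x)+\sigma_n\varphi(v)\,\partial_ds_n(x)\ge\Phi(v)\big(b-(S+U+1)\Delta_n\big).$$

Set $\Delta=b/(\kappa(S+U+1))$. By (3), there is a $g_n$ in the unit ball of $\mathcal H_{\theta^L}$, constant on $\{x_1,\dots,x_n\}$, with $|\partial_dg_n(x_{n+1})|\ge\Delta$. We conclude by passing to a subsequence along which $g_n$ and $x_{n+1}$ converge. ∎

It remains to hide a well. As in Bull's proof, we place it where the strategy is unlikely to look. Since its tails cannot vanish, we make them statistically undetectable.

**Lemma 8.** *Suppose that for each admissible $f$, with probability at least $p_0$ the strategy has $x_n\in F$ for all large $n$. Then for any $\varepsilon>0$, there exist $f\in\mathcal H_{\theta^U}$ and $\delta>0$ with*
$$\mathbb P_f\Big(\inf_nz_n^*-\min f\ge\delta\Big)\ge p_0-5\varepsilon.$$

*Proof.* Write $t=x^{(d)}$, which lies in $[0,2]$ on $X$. Let $w(t)=\sum_{j\ge0}\epsilon_jZ_jt^j$, for standard normals $Z_j$, independent of each other and of the strategy's randomness. Choose $\epsilon_j>0$ so small that
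$$\sum_j\epsilon_j|Z_j|\big(\|t^jf_0\|_{\theta^U}+2^j\big)$$
has expectation at most $\varepsilon\eta$. Let $W$ be the event that this sum is at most $\eta$, so $\mathbb P(W)\ge1-\varepsilon$. On $W$, the function $f_0(1+w)$ is admissible, and $|w|\le1$ on $[0,2]$.

Let $\mathbb P_0$ be the joint law of $w$ and the strategy applied to $f_0(1+w)$. For some $m$, with probability at least $p_0-2\varepsilon$ all observations are non-negative, and at most $m$ are made outside $F$. Consider $\lceil m/\varepsilon\rceil$ disjoint open subintervals of $(0,1)$. By averaging, for one of them, $I$, the event
$$E=\{\text{all }z_n\ge0;\ \text{at most }m\text{ observations are outside }F;\ \text{none of these has }t\in I\}$$
has $\mathbb P_0(E)\ge p_0-3\varepsilon$. Fix $t_0\in I$, and for $i\ge1$ set
$$B_i(t)=-3\big(1-(t-t_0)^2/4\big)^i.$$
Let $\mathbb P_i$ be the joint law when the objective is $f_0(1+w+B_i)$. We claim that $\mathbb P_i(E)\to\mathbb P_0(E)$.

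Stop the strategy just before any observation outside $F$ which is the $(m+1)$th such, or has $t\in I$. The stopped history determines whether $E$ occurs. Observations on $F$ are zero under every law. The stopped history is thus a function of the strategy's own randomness, and of the values of $w$, or $w+B_i$, at distinct, adaptively chosen points $t_1,\dots,t_l\in[0,2]\setminus I$, where $l\le m$.

Let $\Sigma$ be the covariance matrix of the process $w$ at these points, which is non-singular, and let $\mathbf b=(B_i(t_j))_{j\le l}$. Given the past, each new value is Gaussian, with the same variance under both laws. The standardized differences in mean are the entries of $\mathsf L^{-1}\mathbf b$, where $\Sigma=\mathsf L\mathsf L^T$ is the Cholesky factorization. By the chain rule, the Kullback–Leibler divergence between the stopped laws is
$$\tfrac12\mathbb E_0[\mathbf b^T\Sigma^{-1}\mathbf b].$$

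Now $\mathbf b^T\Sigma^{-1}\mathbf b$ is the minimum of $\sum a_j^2/\epsilon_j^2$, over series $\sum a_jt^j$ interpolating $B_i$ at $t_1,\dots,t_l$. We bound it using the Newton interpolating polynomial. As $i\to\infty$, $B_i\to0$ uniformly on a fixed complex neighbourhood of $[0,2]\setminus I$. The divided differences
$$B_i[t_1,\dots,t_j]=\frac1{2\pi\sqrt{-1}}\oint\frac{B_i(\xi)\,d\xi}{(\xi-t_1)\cdots(\xi-t_j)},\qquad j\le m,$$
taken over fixed contours in that neighbourhood, therefore tend to zero uniformly in the nodes. So do the coefficients of the Newton polynomial, whose degree is less than $m$. The divergence thus tends to zero, and the claim follows by Pinsker's inequality.

For $i$ large, we obtain $\mathbb P_i(E\cap W)\ge p_0-5\varepsilon$. Hence for some fixed $w$ in $W$, the function $f=f_0(1+w+B_i)\in\mathcal H_{\theta^U}$ has $\mathbb P_f(E)\ge p_0-5\varepsilon$. At $x_0=(0,\dots,0,t_0)\in X\setminus F$, we have $f(x_0)\le-f_0(x_0)<0$. The result follows with $\delta=f_0(x_0)$. ∎

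*Proof of Theorem 2.* There is an $h_0>0$ such that any $g$ in the unit ball of $\mathcal H_{\theta^L}$, constant on a set of mesh norm at most $h_0$, has $\max_X|\partial_dg|<\Delta$. Otherwise, compactness would give a function constant on $X$ with non-zero derivative there. By Lemma 7, any run on an admissible $f$ with $h_k\le h_0$ eventually stays in $F$. Part 1 follows from Lemma 8.

For part 2, apply the strategy to $f_0$. Some non-constant $g\in\mathcal H_{\theta^U}$ is constant on the design. If $x_n\notin F$ infinitely often, this is given by Lemma 7; otherwise, take $g=f_0\prod_{x_n\notin F}\|\cdot-x_n\|^2$. For every $\lambda\in\mathbb R$, the function $f_0+\lambda(g-g(x_1))$ produces the same non-negative observations as $f_0$. For suitable $\lambda$, its minimum is negative. ∎

### A.4 Maximum Likelihood in the Plane

To prove Theorem 3, we must exclude a design confined to an analytic curve, which need not be algebraic. We will show that such a design keeps returning to an interior curve on which $f$ is constant. The slope across that curve then remains uncertain, so a small step off it has too large an expected improvement.

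**Lemma 9.** *Let $d=2$ and $\gamma=1$. Suppose a run satisfies $(*)$, and a non-zero real polynomial $q$ vanishes at all design points on the boundary of $X$. Then the design is not thin.*

*Proof.* Suppose a non-zero entire function $H$ vanishes on the design, and write $z=z_\infty^*$. By Lemmas 2–4,
$$N_X(L)=\Theta(L),\qquad M_n\ge e^{-Cn}\ \text{ for large }n,\qquad z_n\to z.\tag{9}$$
Only finitely many observations repeat an earlier point, and we omit these when listing design points.

*Step 1: branches.* By Puiseux's theorem, near each of its points the complex curve $\{H=0\}$ is a finite union of holomorphic images of discs, which may be taken arbitrarily small. By compactness, the design is covered by finitely many *branches* $\Gamma=\chi(\{|t|\le\frac14\})$, with $\chi$ holomorphic near the closed unit disc. We may arrange that on each, either $f\circ\chi\equiv z$, or
$$|f(\chi(t))-z|\ge c|t|^m\quad\text{for some }m\ge1.\tag{10}$$
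In the first case, call the branch *flat*.

List the design points in a branch as $x_{n_j}=\chi(t_j)$, with $|t_j|\le\frac14$. Let $g$ be in the unit ball of $\mathcal H_{\theta^L}$, and constant on the first $n_j-2$ design points. Then $g\circ\chi-g(x_1)$ is bounded by $C$ on the unit disc, and vanishes at $t_1,\dots,t_{j-2}$. Dividing by a Blaschke product, and using (5),
$$r_{n_j}\le C\prod_{i\le j-2}\tfrac{16}{15}|t_j-t_i|\le C\big(\tfrac8{15}\big)^j.\tag{11}$$

If a branch $\Gamma$ is not flat, and contains infinitely many design points, then $t_j\to0$ by (9) and (10). Thus $j^{-1}\log r_{n_j}\to-\infty$, and $N_\Gamma(L)=o(L)$. By Lemma 2, also $N_{\{q=0\}}(L)=o(L)$. As $N_X(L)=\Theta(L)$, some flat branch contains infinitely many design points with $q\ne0$. Let $\Gamma^*$ be the union of all such flat branches.

*Step 2: exceptional points.* Call a design point *exceptional* if it lies outside $\Gamma^*\cup\{q=0\}$. By Step 1, these points have only finitely many limit points. We show that $O(\sqrt n)$ of them occur by time $n$.

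Since the value $z$ is observed, $z_n^*=z$ for large $n$. Then (7) and (9) give $s_n(x_{n+1})\ge e^{-Cn}$, so $r_n\ge e^{-Cn}$ for large $n$. As $s_n(x)\le C\|x-x_i\|$ for $i\le n$, distinct points among $x_1,\dots,x_n$ are also at least $e^{-Cn}$ apart.

On a branch which is not flat, (10), Lemma 4 and (11) give $c|t_j|^m\le Cr_{n_j}\le C(8/15)^j$ for large $j$. Hence $|t_j|\le Ce^{-cj}$. Inserting this in the product in (11), we find
$$e^{-Cn_j}\le r_{n_j}\le Ce^{-cj^2},$$
so $j=O(\sqrt{n_j})$. Flat branches contain only finitely many exceptional points, and the claim follows.

*Step 3: a function vanishing on the design.* As $f$ is not constant, there is a largest $l\ge0$ such that all derivatives of $f-z$ of order at most $l$ vanish on $\Gamma^*$. Some derivative $\psi$ of order $l$ then has a partial derivative $\partial_v\psi$, in a coordinate direction $v$, which is not identically zero on one of the branches forming $\Gamma^*$. It has only finitely many zeros on that branch.

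We may thus choose a design point $p\in\Gamma^*$, not a limit of exceptional points, with $q(p)\ne0$ and $\partial_v\psi(p)\ne0$. This point is interior to $X$, and $f(p)=z$. Define
$$\psi_n(x)=\psi(x)\,q(x)\prod_{i\le n,\ x_i\text{ exceptional}}\|x-x_i\|^2.$$
Then $\psi_n$ vanishes at $x_1,\dots,x_n$, and $|\partial_v\psi_n(p)|\ge e^{-C\sqrt n}$.

*Step 4: returning to the RKHS.* Expand functions in the basis (2), with $\theta=\theta^U$. Say that $\sum a_\alpha\phi_\alpha$ has *growth* $\beta\ge0$ if $|a_\alpha|\le(2+|\alpha|)^\beta$ for all $\alpha$. Such series converge locally uniformly on $\mathbb C^2$.

Both $f$ and the constant $1$ have finite growth, the non-zero coefficients of the latter being $\sqrt{(2\alpha)!}/(2^{|\alpha|}\alpha!)\le1$. Writing $e_i$ for the unit multi-indices,
$$x^{(i)}\phi_\alpha=\theta_i\sqrt{\alpha_i+1}\,\phi_{\alpha+e_i},\qquad\theta_i\,\partial_i\phi_\alpha=\sqrt{\alpha_i}\,\phi_{\alpha-e_i}-\sqrt{\alpha_i+1}\,\phi_{\alpha+e_i}.$$
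Hence $\psi q$ has finite growth, and each factor $\|x-x_i\|^2$ increases the growth by at most a fixed constant. So $\psi_n$ has growth $C\sqrt n$.

Truncate its expansion at degree $n^3$. For large $n$, the truncation has norm at most $n^{C\sqrt n}$. Since $\|\phi_\alpha\|_{C^1(X)}\le C^{|\alpha|+1}/\sqrt{|\alpha|!}$, the remainder $R$ has $\|R\|_{C^1(X)}\le e^{-n^3}$. To restore the zeros, add to the truncation the function
$$\sum_iR(x_i)\frac{K_{\theta^U}(x)}{K_{\theta^U}(x_i)}\prod_{j\ne i}\frac{\|x-x_j\|^2}{\|x_i-x_j\|^2},$$
where the indices run over the distinct points among $x_1,\dots,x_n$. By (2) and the separation in Step 2, this has norm at most $e^{Cn^2-n^3}$.

After normalizing, we obtain for large $n$ a function $g_n$, vanishing at $x_1,\dots,x_n$, with
$$\|g_n\|_{\theta^U}=1,\qquad|\partial_vg_n(p)|\ge n^{-C\sqrt n}\ge\lambda_n:=\exp(-n^{2/3}).$$

*Step 5: stepping off the curve.* Let $t=\pm\lambda_n\sigma_n$, so $p+tv\in X$ for large $n$. By (5), (6) and Taylor's theorem,
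$$\sigma_ns_n(p+tv)\ge\kappa^{-1}\sigma_n(\lambda_n|t|-Ct^2)\ge t^2/(2\kappa).$$
We have $y_n(p)=0$, and by (4), the second derivatives of $y_n$ are uniformly bounded on $X$. For one choice of sign, therefore, $y_n(p+tv)\ge-Ct^2$. Then
$$M_n\ge\rho\big(-Ct^2,\,t^2/(2\kappa)\big)=ct^2\ge\exp(-3n^{2/3})$$
for all large $n$. Lemma 3 gives $N_X(L)=\Omega(L^{3/2})$, contradicting (9). ∎

*Proof of Theorem 3.* By Lemma 5, a run which fails to converge satisfies $(*)$ and has a thin design. This contradicts Lemma 9. ∎

Corollary 1 follows from Theorems 1–3.

We next prove Lemma 1. The sum there is a polynomial on one sheet of a Fermat curve. It must be large on some sheet, and an energy estimate shows that it then cannot be too small on any other.

*Proof of Lemma 1.* Let $\mathcal C$ be the smooth projective curve with affine equation $\xi^D+\zeta^D=1$. Set $\omega=\exp(2\pi\sqrt{-1}/D)$, and $\mathcal D=\{u\in\mathbb C:|u-\frac12|<\frac14\}$. For $p,q$ modulo $D$, the *sheet* $(p,q)$ is the map
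$$u\mapsto\big(\omega^pu^{1/D},\ \omega^q(1-u)^{1/D}\big),\qquad u\in\mathcal D,$$
using principal roots. For a smooth function $w$ on $\mathcal C$, let $m_{pq}$ be its mean over $u\in\mathcal D$ on this sheet. Let $\mathcal E(w)=\int_{\mathcal C}|\nabla w|^2$ be its Dirichlet energy, which is conformally invariant.

*Step 1: comparing sheets.* We claim that, for an absolute constant $C$,
$$|m_{pq}-m_{00}|^2\le C\,\mathcal E(w).\tag{12}$$
The $D$ discs $\{(\xi,\omega^q(1-\xi^D)^{1/D}):|\xi|<1\}$ in $\mathcal C$ are disjoint. Let $w_q(\xi)$ be the restriction of $w$ to the $q$th disc. For integers $-D/2<a\le D/2$, set
$$w_{aq}(\xi)=D^{-1}\sum_p\omega^{-ap}w_q(\omega^p\xi).$$
This retains the angular frequencies congruent to $a$ modulo $D$, all of which have modulus at least $|a|$. By orthogonality, $\sum_{a,q}\mathcal E(w_{aq})\le\mathcal E(w)$, where the energies on the left are over the unit disc.

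A function with Fourier coefficients $v_j$ on a circle has energy at least $2\pi\sum|j||v_j|^2$ inside it, this being the energy of its harmonic extension. Also, $|w_{aq}|$ is invariant under rotation by $2\pi/D$. Thus for $0<r<1$,
$$\mathcal E(w_{aq})\ge|a|\int_{-\pi}^{\pi}\big|w_{aq}(re^{\sqrt{-1}\,t})\big|^2dt=|a|\int_{-\pi}^{\pi}\big|w_{aq}(re^{\sqrt{-1}\,t/D})\big|^2dt.$$
The mean of $w_{aq}(u^{1/D})$ over $\mathcal D$ is $D^{-1}\sum_p\omega^{-ap}m_{pq}$. Integrating in polar coordinates for $u$, and using Cauchy–Schwarz, we obtain
$$|a|\,\Big|D^{-1}\sum_p\omega^{-ap}m_{pq}\Big|^2\le C\,\mathcal E(w_{aq}).$$

Write $m_{pq}=\sum_{a,b}\hat m_{ab}\,\omega^{ap+bq}$, with $-D/2<a,b\le D/2$. Summing over $a$ and $q$, Parseval's identity gives $D\sum|a||\hat m_{ab}|^2\le C\mathcal E(w)$. Exchanging $\xi$ and $\zeta$, which replaces $u$ by $1-u$, gives the same bound with $|b|$. Hence
$$|m_{pq}-m_{00}|^2\le4\Big(\sum_{(a,b)\ne0}|\hat m_{ab}|\Big)^2\le C\,\mathcal E(w)\sum_{(a,b)\ne0}\frac1{D(|a|+|b|)}.$$
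The last sum is at most 4, proving (12).

*Step 2: the energy of a truncated logarithm.* Let $P=\sum c_{jl}\xi^j\zeta^l$, and $T=1+|\xi|^2+|\zeta|^2$. As $P$ has degree at most $2D$, the function $|P|^2T^{-2D}$ is smooth on $\mathcal C$. By Cauchy–Schwarz, it is at most 1. Given $L\ge1$, set
$$w=\log\big(|P|^2T^{-2D}+e^{-L}\big),\qquad\text{so that }-L\le w\le1.$$
On the affine part of $\mathcal C$, the function $w+2D\log T$ is the logarithm of a sum of squared moduli of holomorphic functions, so is subharmonic. The measure $\nabla^2\log T$ is non-negative, and has total mass $4\pi D$, since $\mathcal C$ has degree $D$. Integrating by parts on the compact surface $\mathcal C$,
$$\mathcal E(w)=-\int(w+L)\,\nabla^2w\le2D(L+1)\int\nabla^2\log T=8\pi D^2(L+1).\tag{13}$$

*Step 3: conclusion.* Let $P_{pq}(u)$ denote $P$ on the sheet $(p,q)$, so $P_{00}$ is the sum in the lemma. By Parseval's identity,
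$$D^{-2}\sum_{p,q}|P_{pq}(\tfrac12)|^2=\sum_{j,l}|c_{jl}|^2\,2^{-2(j+l)/D}\ge\tfrac1{16}.$$
Choose a sheet with $|P_{pq}(\frac12)|^2\ge\frac1{16}$. As $\log|P_{pq}|$ is subharmonic, and $1\le T\le3$ on every sheet,
$$m_{pq}\ge-\log16-2D\log3\ge-5D.$$
If $|P_{00}|^2\le e^{-L}$ on $\mathcal D$, then $m_{00}\le1-L$. By (12) and (13), $L-6D\le CD\sqrt{L+1}$, so $L\le CD^2$. We conclude that $\sup_{\mathcal D}|P_{00}|\ge e^{-CD^2}$.

Finally, $P_{00}$ is holomorphic and bounded by $D$ on $\{|u|<1,\ |1-u|<1\}$, a domain containing the closure of $\mathcal D$. By the two-constants theorem, for an absolute constant $\lambda>0$,
$$\sup_{\mathcal D}|P_{00}|/D\le\Big(\max_{[1/4,3/4]}|P_{00}|/D\Big)^{\lambda}.$$
The result follows. ∎

*Proof of Theorem 4.* By Lemma 8, it suffices to show that every run on an admissible $f$ eventually stays in $F$. Suppose one does not, and take $g$ and $p$ from Lemma 7. Then $g-g(x_1)$ is non-zero, so the design is thin. By Lemma 6, the run satisfies $(*)$.

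The boundary of $X_{\log}$ consists of $F$ and two line segments. If $F$ contained only finitely many design points, a non-zero polynomial would vanish at all design points on the boundary, contradicting Lemma 9. So $F$ contains infinitely many, and as $F$ is an analytic arc, $g=g(x_1)$ on all of $F$. Further, $z_\infty^*=0$, so $z_n\to0$ by Lemma 4.

Take design points $x_n\notin F$ tending to $p$ along a subsequence, and let $x_n'$ be the point of $F$ directly above $x_n$. Since $\partial_2f\le-b$, we have $\|x_n'-x_n\|\le z_n/b\to0$. As $g(x_n)=g(x_n')$, Rolle's theorem gives a zero of $\partial_2g$ between these points. Hence $\partial_2g(p)=0$, contradicting Lemma 7. ∎

## References

A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12:2879–2904, 2011. arXiv:1101.3501.

Z. Chen, S. Mak and C. F. J. Wu. A hierarchical expected improvement method for Bayesian optimization. *J. Amer. Statist. Assoc.*, 2024. arXiv:1911.07285.

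D. Coman and E. A. Poletsky. Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proc. Amer. Math. Soc.* 131, 2003.

R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland, 1990.

D. R. Jones, M. Schonlau and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

M. Locatelli. Bayesian algorithms for one-dimensional global optimization. *J. Global Optim.* 10, 1997.

T. J. Lyons and H. P. McKean. Winding of the plane Brownian motion. *Adv. Math.* 51, 1984.

I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

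E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140, 2010.

E. Vazquez and S. Petit. Preprint, arXiv:2607.29245, 2026.

T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.* 57, 2023.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56:1773–1790, 2013. arXiv:1109.1320.
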